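\documentclass[preprint,11pt]{elsarticle}

\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{{\rm E}}
\newcommand{\Cn}{\mathcal{C}_{n}}
\newcommand{\Dn}{\mathcal{D}_{n}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\nH}[1]{\|#1\|_{H}}
\newcommand{\nL}[1]{\|#1\|_{\mathcal{L}(H)}}
\newcommand{\nS}[1]{\|#1\|_{\mathcal{S}(H)}}
\newcommand{\pk}{\widetilde{\pi}^{k_{n}}}

\begin{document}

\begin{frontmatter}

\title{A note on the independence required for consistent ARH(1) estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much independence of the innovations is needed to estimate the autocorrelation operator of an ARH(1) process with injective autocovariance operator. If they are identically distributed, square-integrable and four-wise independent, the componentwise estimator of a nuclear operator, with data-driven truncation, is strongly consistent in the trace norm. Three-wise independence is not enough for any estimator. Weak consistency in the operator norm is then impossible, already for bounded stationary ergodic processes with a suitable known marginal law and an operator of rank at most one. For stationary ergodic processes with uncorrelated innovations, and an operator in a known uniformly stable set, a function of the operator can be consistently estimated if and only if it is continuous in the strong operator topology.
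\end{abstract}

\begin{keyword}
Ergodic processes \sep functional prediction \sep limited independence \sep singular value decomposition \sep strong consistency \sep trace norm

\vspace*{0.3cm}
\noindent \textit{2020 Mathematics Subject Classification}
Primary 62M10; 62R10. Secondary 60G10; 47B10
\end{keyword}

\end{frontmatter}

\section{Introduction.}
\label{sec:1}

Functional Data Analysis treats each observation as a point of a function space. Its second-order theory is presented in the books by Horv\'ath and Kokoszka \cite{HK12} and by Hsing and Eubank \cite{HE15}. For curves recorded sequentially in time, the reference model is the autoregressive Hilbertian process of order one (ARH(1) process) $X_t=\rho(X_{t-1})+\varepsilon_t$, studied in Bosq \cite{Bosq00}. The model only requires the innovations $\varepsilon_t$ to be uncorrelated. Inference on the autocorrelation operator $\rho$, however, has mostly been developed for independent and identically distributed (i.i.d.) innovations. Rates and limit laws can be found in Guillas \cite{Guillas01}, Mas \cite{Mas07}, and Caponera and Panaretos \cite{CP22}, and minimax prediction bounds in Mas and Roche \cite{MR26}.

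Our starting point is the note by Ruiz-Medina and \'Alvarez-Li\'ebana \cite{RA19}. For bounded processes with i.i.d.\ innovations and nuclear $\rho$, and under an eigenvalue gap condition on the truncation parameter, they obtain strong consistency of Bosq's componentwise estimator in the trace norm. They also consider the associated plug-in predictor, and the estimation of the singular values and the left and right singular vectors of $\rho$. We ask how far independence can be weakened before these objects cease to be estimable, by this or any other method.

The closest earlier work is by H\"ormann and Kidzi\'nski \cite{HK15}. For Hilbert--Schmidt $\rho$ and distinct covariance eigenvalues, they prove weak consistency in the operator norm with uncorrelated innovations, under the $L^4$-$m$-approximability condition of \cite{HK10}. They point out that their approach fails under ergodicity alone, because the ergodic theorem gives no rate from which to choose the truncation. This leaves open whether another approach could succeed.

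We first give a sharp answer on the scale of $m$-wise independence. Trace-norm strong consistency, for nuclear $\rho$, holds with identically distributed, square-integrable, four-wise independent innovations (Theorem \ref{th1}). With three-wise independent innovations, no estimator of $\rho$ in the operator norm, or of its largest singular value, is even weakly consistent (Theorem \ref{th2}). The counterexamples are bounded, stationary and ergodic, and have any prescribed injective autocovariance operator. Their marginal law can be disclosed to the statistician. The obstruction is infinite-dimensional, since in finite dimension ergodicity makes least squares consistent.

We then determine what remains estimable for stationary ergodic processes with uncorrelated innovations. If $\rho$ belongs to a known uniformly stable set, a function of $\rho$ is estimable exactly when it is continuous in the strong operator topology (Theorem \ref{th3}). Restricting to bounded absolutely regular processes does not change the answer. For instance, $\rho$ is estimable in the trace norm on the sphere $\|\rho\|_1=1/2$, but not even in the operator norm on the ball $\|\rho\|_1\le 1/2$. Among rank-one operators of norm at most $1/2$, the left singular vector is estimable and the right one is not. Weakly consistent linear prediction is possible on every known uniformly stable set, and impossible without prior information on $\rho$ (Proposition \ref{prop1}).

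Negative results for ergodic data have a long history. We refer to Adams and Nobel \cite{AN98} for densities, to Nobel \cite{Nobel99} for nonparametric regression, and also to \cite{OW07,Ryabko19,SHS09}. Bakushinskii's theorem \cite{Bak84}, on regularization without a known noise level, is a deterministic analogue. We borrow the diagonal argument of this literature, in which one process imitates different models at different sample sizes. Those results do not apply here, since our processes must obey an exact linear equation whose innovations are uncorrelated at every lag, or even three-wise independent. The new ingredients are constructions that respect these constraints. The use of products of random signs to obtain limited independence is classical (see \cite{Janson88,BP09} for stationary sequences with limited independence that violate the central limit theorem).

Notation is fixed in Section \ref{sec:2}. Section \ref{sec:3} treats four-wise and three-wise independent innovations, and Section \ref{sec:4} treats uncorrelated ones. All proofs are collected in Section \ref{secproof}.

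\section{Preliminaries.}
\label{sec:2}

Let $H$ be a real, separable, infinite-dimensional Hilbert space. We write $\nL{\cdot}$, $\nS{\cdot}$ and $\|\cdot\|_1$ for the operator, Hilbert--Schmidt and trace norms, and $(x\otimes y)(f)=\langle x,f\rangle_H\,y$. A \emph{white noise} is a sequence $\{\varepsilon_t,\ t\in\Z\}$ of centred square-integrable $H$-valued variables with a common covariance operator $C_\varepsilon$, such that $\E[\varepsilon_s\otimes\varepsilon_t]=0$ for $s\ne t$. It is \emph{$m$-wise independent} if any $m$ of its terms are mutually independent. An ARH(1) process is given by
\begin{equation}
X_t=\rho(X_{t-1})+\varepsilon_t=\sum_{l\ge0}\rho^l(\varepsilon_{t-l}),\quad t\in\Z,\label{model}
\end{equation}
where $\varepsilon$ is a white noise and $\nL{\rho^{k_0}}<1$ for some $k_0$. Stationarity is meant in the strict sense. If $X$ is stationary and square-integrable, and $X_t-\rho(X_{t-1})$ is a white noise for such a $\rho$, the series representation in (\ref{model}) follows by iteration.

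The autocovariance operator $C_X=\E[X_0\otimes X_0]$ satisfies $C_X=\rho C_X\rho^\star+C_\varepsilon$ and $\E[X_0\otimes X_1]=\rho C_X$. Its eigenvalues are $C_1\ge C_2\ge\dots$, with orthonormal eigenvectors $\phi_j$. The following condition identifies $\rho$, and is imposed on every ARH(1) process in this note.

\medskip
\noindent\textbf{Assumption A1.} The operator $C_X$ is injective.
\medskip

An estimator is a sequence of Borel functions of $(X_0,\dots,X_n)$. It is weakly (strongly) consistent on a class if it converges to its target in probability (almost surely, a.s.) for each process of the class. No uniformity is required. We use one more observation than \cite{RA19}, so that both empirical operators have $n$ terms:
\begin{equation}
\begin{gathered}
\Cn=\frac1n\sum_{i=0}^{n-1}X_i\otimes X_i,\qquad
\Dn=\frac1n\sum_{i=0}^{n-1}X_i\otimes X_{i+1},\\
\Delta_n=\Dn-\rho\,\Cn=\frac1n\sum_{i=0}^{n-1}X_i\otimes\varepsilon_{i+1}.
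\end{gathered}\label{emp}
\end{equation}
Let $C_{n,1}\ge C_{n,2}\ge\dots$ and $\phi_{n,j}$ be the eigenvalues and eigenvectors of $\Cn$, and let $\pk$ be the orthogonal projection onto the span of the first $k_n$ eigenvectors. The componentwise estimator of \cite{Bosq00,RA19} is
\begin{equation}
\widetilde\rho_{k_n}=\pk\,\Dn\sum_{j=1}^{k_n}C_{n,j}^{-1}\,\phi_{n,j}\otimes\phi_{n,j},\label{est}
\end{equation}
with $\widetilde\rho_{k_n}=0$ if $k_n=0$ or $C_{n,k_n}=0$.

A \emph{sign} is a uniform variable on $\{-1,1\}$. For $\tau\in(0,1]$, a \emph{$\tau$-chain with law $\nu$} is the stationary process that at each time, independently, is refreshed with probability $\tau$ by a new draw from $\nu$, and otherwise keeps its value. All processes constructed below are time-invariant measurable functions of an i.i.d.\ sequence, and are therefore stationary and ergodic.

\section{Consistency in the trace norm under limited independence}
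\label{sec:3}

The positive result uses the following condition, which involves neither stationarity nor mixing.

\medskip
\noindent\textbf{Assumption A2.} The white noise $\varepsilon$ is identically distributed and four-wise independent.

\begin{lemma}\label{lem1}
Under \textbf{Assumption A2}, a.s.,
$$\nS{\Delta_n}=o\big(n^{-1/2}\ln^2n\big),\qquad \nS{\Cn-C_X}\to0.$$
If also $\E\nH{\varepsilon_0}^4<\infty$, then $\nS{\Cn-C_X}=o(n^{-1/2}\ln^2n)$ a.s.
\end{lemma}

\begin{theorem}\label{th1}
Under \textbf{Assumptions A1--A2}, suppose that one of the following holds:

\noindent\textbf{(a)} $k_n$ is the number of eigenvalues $C_{n,j}\ge n^{-1/5}$;

\noindent\textbf{(b)} $\E\nH{\varepsilon_0}^4<\infty$, and $k_n\to\infty$ is a deterministic sequence with $\sqrt{k_n}\,C_{k_n}^{-1}=\mathcal{O}(n^{1/2}/\ln^2n)$.

\noindent Then $\|\widetilde\rho_{k_n}-\pk\rho\,\pk\|_1\to0$ a.s. If $\rho$ is nuclear, then $\|\widetilde\rho_{k_n}-\rho\|_1\to0$ a.s.
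\end{theorem}

Thresholding the empirical eigenvalues, as in \textbf{(a)}, follows \cite{HK15}. Case \textbf{(b)} contains the truncation sequences of \cite[Theorem 2]{RA19}, which satisfy $\sqrt{k_n}\max_{j\le k_n}(C_j-C_{j+1})^{-1}=o(n^{1/4})$. For nuclear $\rho$, the singular values of $\widetilde\rho_{k_n}$ then converge a.s., uniformly in $j$, to the singular values $\rho_1\ge\rho_2\ge\dots$ of $\rho$.

The next result shows that four cannot be replaced by three, whatever the estimator.

\begin{theorem}\label{th2}
Let $C=\sum_jC_j\,\phi_j\otimes\phi_j$ be any injective, positive, nuclear operator. There is a centred, compactly supported law $\mu$ on $H$, with covariance operator $C$, that has the following property. Let $\mathcal M$ be the class of stationary ergodic ARH(1) processes with marginal law $\mu$, three-wise independent innovations, and
$$\rho\in\{0\}\cup\{\pm\tfrac12\,\phi_j\otimes\phi_1,\ j\ge2\}.$$
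Let $T_n=T_n(X_0,\dots,X_n)\in\{0,1\}$ satisfy $P(T_n=1)\to1$ for every process in $\mathcal M$ with $\rho\ne0$. Then, for some process in $\mathcal M$ with $\rho=0$,
\begin{equation}
\limsup_{n\to\infty}P(T_n=1)\ge\tfrac12,\qquad P(T_n=1\ \mbox{infinitely often})=1.\label{fail}
\end{equation}
Consequently, no estimator of $\rho_1$ is weakly consistent on $\mathcal M$, and neither is any estimator of $\rho$ in the operator, Hilbert--Schmidt or trace norm.
\end{theorem}

Since $C$ is arbitrary and $\mu$ is known, the failure is unrelated to moments, eigenvalue gaps, or the estimation of the eigenvectors $\phi_j$.

\section{Estimable functions of the autocorrelation operator}
\label{sec:4}

In this section the innovations are only uncorrelated. Prior information on $\rho$ is described by a known nonempty set $\RR\subset\mathcal L(H)$, which is uniformly stable in the following sense.

\medskip
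\noindent\textbf{Assumption A3.} There are $K\ge1$ and $r\in(0,1)$ such that $\nL{A^l}\le Kr^l$, for all $A\in\RR$ and $l\ge0$.
\medskip

We say that $A_m\to A$ \emph{strongly} if $A_m(x)\to A(x)$ for each $x\in H$. On the bounded set $\RR$, this strong operator topology is metrizable and separable, since the values on an orthonormal basis embed $\RR$ into $H^{\mathbb N}$.

Let $Y_t=f(\omega_t,\omega_{t-1},\dots)$, with i.i.d.\ $\omega_t$. Let $Y'$ be the process obtained when the $\omega_t$, $t\le0$, are replaced by independent copies, and put
$$\gamma_Y(m)=P(Y_t\ne Y'_t\ \mbox{for some}\ t\ge m),\quad m\ge1.$$
We call $Y$ \emph{forgetful} if it has such a representation with $\gamma_Y(m)\to0$. Since $Y'$ is a copy of $Y$ independent of $\{Y_t,\ t\le0\}$, the $\beta$-mixing coefficients of $Y$ satisfy $\beta(m)\le\gamma_Y(m)$. Forgetful processes are thus absolutely regular. Moreover, $\gamma$ is subadditive over independent summands. By dominated convergence, a uniformly convergent series of independent forgetful processes $Y^{(i)}$ is forgetful whenever
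\begin{equation}
\sum_i\gamma_{Y^{(i)}}(1)<\infty.\label{sumgamma}
\end{equation}

The next lemma places a prescribed residual autocovariance at a single lag. It does so with a small process that is unlikely to be seen in a sample of given size, however large that size is.

\begin{lemma}\label{lem2}
Under \textbf{Assumption A3}, there is $L=L(K,r)$ with the following property. Let $A\in\RR$, let $h,n\ge1$ be integers, and let $G$ be nuclear with $g=\|G\|_1^{1/3}\le1$. There is a centred forgetful process $Y$ with
$$\nH{Y_t}\le Lg,\qquad P(Y_0=\dots=Y_n=0)\ge1-2g,\qquad\gamma_Y(1)\le4g,$$
whose residuals $e_t=Y_t-A(Y_{t-1})$ satisfy $\E[e_0\otimes e_h]=G$, and $\E[e_0\otimes e_l]=0$ for all other $l\ge1$.
\end{lemma}

Such processes allow us to change the autocorrelation operator exactly, while leaving the sample unchanged with high probability.

\begin{lemma}\label{lem3}
Under \textbf{Assumption A3}, for each $\eta>0$ there is $\delta(\eta)>0$, depending only on $\eta,K,r$, with the following property. Let $X$ be a stationary ARH(1) process with operator $\rho\in\RR$ and $\nH{X_0}\le1$. Let $A\in\RR$ satisfy $\E\nH{(A-\rho)(X_0)}\le\delta(\eta)$. For every $n\ge1$ there is a centred forgetful process $Y$, independent of $X$, such that
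$$\nH{Y_t}\le\eta,\qquad P(Y_0=\dots=Y_n=0)\ge1-\eta,\qquad\gamma_Y(1)\le\eta,$$
and $X+Y$ is an ARH(1) process with operator $A$.
\end{lemma}

Let $\mathcal E(\RR)$ be the class of stationary ergodic ARH(1) processes with $\rho\in\RR$. Let $\mathcal E_0(\RR)$ consist of those that are absolutely regular and satisfy $\nH{X_0}\le1$ a.s.

\begin{theorem}\label{th3}
Under \textbf{Assumptions A1} and \textbf{A3}, let $\Phi$ be a map from $\RR$ into a metric space $(M,d)$. The following assertions are equivalent:

\noindent\textbf{(i)} $\Phi$ is continuous on $\RR$ in the strong operator topology.

\noindent\textbf{(ii)} Some estimator of $\Phi(\rho)$ is strongly consistent on $\mathcal E(\RR)$.

\noindent\textbf{(iii)} Some estimator of $\Phi(\rho)$ is weakly consistent on $\mathcal E_0(\RR)$.
\end{theorem}

In that case we call $\Phi(\rho)$ \emph{estimable on} $\RR$. The counterexamples behind Theorems \ref{th2} and \ref{th3} are complementary. The former have three-wise independent innovations, but are not claimed to be absolutely regular. The latter are absolutely regular, but their innovations are only shown to be uncorrelated.

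We now apply the criterion to the objects studied in \cite{RA19}: the operator in the trace norm, and its singular value decomposition $\rho=\sum_j\rho_j\,\psi_j\otimes\widetilde\psi_j$. Singular vectors are identified up to sign.

\begin{corollary}\label{cor1}
\textbf{(i)} On $\{A:\|A\|_1\le1/2\}$, no singular value $\rho_j$ is estimable, and $\rho$ is not estimable in the operator norm.

\noindent\textbf{(ii)} On a set of nuclear operators satisfying \textbf{Assumption A3}, $\rho$ is estimable in the trace norm if and only if the number $\|\rho\|_1$ is estimable. In particular, $\rho$ is estimable in the trace norm on $\{A:\|A\|_1=1/2\}$.

\noindent\textbf{(iii)} On the set of operators of rank exactly one and norm at most $1/2$, the left singular vector $\widetilde\psi_1$ is estimable, and the right singular vector $\psi_1$ is not.
\end{corollary}

The last result concerns prediction. As in \cite{RA19}, the target is the linear predictor $\rho(X_n)$.

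\begin{proposition}\label{prop1}
\textbf{(i)} Under \textbf{Assumptions A1} and \textbf{A3}, there is an estimator $\check\rho_n$ such that $\nH{\check\rho_n(X_n)-\rho(X_n)}\to0$ in probability, for every process in $\mathcal E(\RR)$.

\noindent\textbf{(ii)} Let $C$ be as in Theorem \ref{th2}. No sequence of Borel predictors $p_n=p_n(X_0,\dots,X_n)$ satisfies $\nH{p_n-\rho(X_n)}\to0$ in probability for every bounded stationary ergodic ARH(1) process with $C_X=C$, $\rho^2=0$, and $\rho$ of rank at most one.
\end{proposition}

\section{Proofs of the results}
\label{secproof}

\subsection*{Proof of Lemma \ref{lem1}}

We recall the Rademacher--Menshov argument. Let $\zeta_i$ be Hilbert-valued variables with $\E\|\zeta_i\|^2\le\sigma^2$ and $\E\langle\zeta_i,\zeta_j\rangle=0$ for $i\ne j$. A partial sum of length at most $2^m$ splits into at most $m+1$ dyadic blocks, so that
$$\E\max_{n\le2^m}\Big\|\sum_{i<n}\zeta_i\Big\|^2\le(m+1)^2\,2^m\sigma^2.$$
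Dividing by $2^mm^4$ and summing over $m$, we obtain
\begin{equation}
\Big\|\sum_{i<n}\zeta_i\Big\|=o\big(n^{1/2}\ln^2n\big)\quad\mbox{a.s.}\label{RM}
\end{equation}

Take $\zeta_i=X_i\otimes\varepsilon_{i+1}=\sum_{l\ge0}\rho^l(\varepsilon_{i-l})\otimes\varepsilon_{i+1}$, with values in $\mathcal S(H)$. By pairwise independence, the $l$th term has $L^2$ norm at most $\nL{\rho^l}\E\nH{\varepsilon_0}^2$. Hence the series converges in $L^2$, with a bound uniform in $i$. For $i<j$,
$$\E\big[\langle\rho^l(\varepsilon_{i-l}),\rho^m(\varepsilon_{j-m})\rangle_H\,\langle\varepsilon_{i+1},\varepsilon_{j+1}\rangle_H\big]=0,$$
because $\varepsilon_{j+1}$ is centred and independent of $(\varepsilon_{i-l},\varepsilon_{j-m},\varepsilon_{i+1})$. The $\zeta_i$ are therefore orthogonal, and (\ref{RM}) gives the rate for $\Delta_n$.

Expanding $X_{i+1}\otimes X_{i+1}$ by (\ref{model}) and averaging shows that $Q_n=\Cn-C_X$ satisfies $Q_n-\rho Q_n\rho^\star=F_n$, where
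\begin{equation}
F_n=\Delta_n\rho^\star+\rho\Delta_n^\star+\frac1n\sum_{i=1}^n(\varepsilon_i\otimes\varepsilon_i-C_\varepsilon)+\frac{X_0\otimes X_0-X_n\otimes X_n}{n}.\label{lyap}
\end{equation}
Thus $\nS{Q_n}\le\nS{F_n}\sum_{l\ge0}\nL{\rho^l}^2$.

Etemadi's theorem \cite{Etemadi81} states that the strong law holds for integrable, pairwise independent, identically distributed real variables. It extends to $\mathcal S(H)$ by approximation in $L^1$ with simple functions. So the average in (\ref{lyap}) tends to zero a.s. Under a fourth moment its terms are orthogonal, and it is $o(n^{-1/2}\ln^2n)$ by (\ref{RM}).

Finally, if $\E\nH{\varepsilon_0}^p<\infty$, the first Borel--Cantelli lemma gives $\nH{\varepsilon_n}=o(n^{1/p})$ a.s. Hence
$$\nH{X_n}\le\nH{\rho^n(X_0)}+\max_{1\le i\le n}\nH{\varepsilon_i}\sum_{l\ge0}\nL{\rho^l}=o(n^{1/p}).$$
The cases $p=2$ and $p=4$ give the required bounds on the last term of (\ref{lyap}).

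\subsection*{Proof of Theorem \ref{th1}}

By (\ref{emp}), (\ref{est}) and the inequality $\|AB\|_1\le\nS{A}\nS{B}$, whenever $k_n\ge1$ and $C_{n,k_n}>0$,
\begin{equation}
\|\widetilde\rho_{k_n}-\pk\rho\,\pk\|_1\le\sqrt{k_n}\,C_{n,k_n}^{-1}\nS{\Delta_n}.\label{var}
\end{equation}
We use Lemma \ref{lem1}, together with $\sup_j|C_{n,j}-C_j|\le\nS{\Cn-C_X}$. In case \textbf{(a)}, $k_n\ge1$ eventually, and $k_nn^{-2/5}\le\nS{\Cn}^2$. Hence $\sqrt{k_n}\,C_{n,k_n}^{-1}\le n^{2/5}\nS{\Cn}=\mathcal O(n^{2/5})$. In case \textbf{(b)}, $\nS{\Cn-C_X}=o(C_{k_n})$, so that $C_{n,k_n}\ge C_{k_n}/2$ eventually. In both cases the right-hand side of (\ref{var}) tends to zero a.s.

In both cases we also have $C_{n,k_n+1}\to0$, and therefore
$$\nL{(I-\pk)C_X}\le C_{n,k_n+1}+\nS{\Cn-C_X}\to0\quad\mbox{a.s.}$$
The range of $C_X$ is dense by \textbf{Assumption A1}, so $\pk\to I$ strongly, a.s. The maps $B\mapsto\pk B\,\pk$ are contractions in the trace norm, and converge to the identity at each rank-one operator. By linearity and density, they converge to the identity at each nuclear operator. This proves the second assertion.

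\subsection*{Proof of Theorem \ref{th2}}

\noindent\textit{Step 1. A family of processes.}
Put $a_j=\frac12(C_j/C_1)^{1/2}$, and choose an infinite set $J\subset\{2,3,\dots\}$ with $\sum_{j\in J}a_j\le1/2$. Define $w>1$ by $w^2/3+\sum_{j\in J}a_j^2=1$. Consider the following mutually independent ingredients:
\begin{itemize}
\item variables $U_t$, $t\in\Z$, uniform on $[-w,w]$;
\item signs $\xi_{t,j}$, for $t\in\Z$ and $j\ge2$;
\item for each $j\in J$, a stationary process $S^j$ with parameter $\tau_j\in(0,1]$, in which $S^j_t$ is a new sign with probability $\tau_j$, and equals $S^j_{t-2}$ otherwise.
\end{itemize}
The even and odd terms of $S^j$ form two independent $\tau_j$-chains. In particular, $S^j_t$ and $S^j_{t+1}$ are independent signs, however small $\tau_j$ is. Define
\begin{equation}
V_t=U_t+\sum_{j\in J}a_jS^j_t\xi_{t-1,j},\qquad
X_t=\sqrt{C_1}\,V_t\,\phi_1+\sum_{j\ge2}\sqrt{C_j}\,\xi_{t,j}\,\phi_j.\label{three}
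\end{equation}

\noindent\textit{Step 2. Three-wise independence.}
Fix $j\in J$ and a set $\mathcal T$ of three times. We claim that the six variables $\xi_{t,j}$ and $S^j_t\xi_{t-1,j}$, $t\in\mathcal T$, are independent signs. It suffices to show that
\begin{equation}
\E\Big[\prod_{t\in F}\xi_{t,j}\prod_{t\in F'}S^j_t\xi_{t-1,j}\Big]=0\label{walsh}
\end{equation}
for all $F,F'\subset\mathcal T$, not both empty. Conditionally on $S^j$, the mean vanishes unless $F=F'-1$. In that case $F'\cup(F'-1)\subset\mathcal T$. The cardinality of this union equals that of $F'$ plus the number of maximal runs of consecutive integers in $F'$. Thus $F'$ is a single time or two consecutive times, and the mean in (\ref{walsh}) equals $\E\prod_{t\in F'}S^j_t=0$. This proves the claim.

Different indices $j$ use independent ingredients. Hence the vectors
$$W_t=\big(U_t,\ (\xi_{t,j})_{j\ge2},\ (S^j_t\xi_{t-1,j})_{j\in J}\big),\quad t\in\Z,$$
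are three-wise independent, and each has independent components. Since $X_t$ is a function of $W_t$, its law $\mu$ does not depend on the $\tau_j$. This law is centred, is supported by a compact Hilbert cube, and has covariance operator $C$. So $X\in\mathcal M$, with $\rho=0$ and $\varepsilon=X$.

\medskip
\noindent\textit{Step 3. Frozen processes.}
For a single $j\in J$, replace $S^j$ by a constant $s\in\{-1,1\}$. The law of $X_t$ is still $\mu$. For $\rho=\frac s2\,\phi_j\otimes\phi_1$,
$$\rho(X_{t-1})=\sqrt{C_1}\,a_js\,\xi_{t-1,j}\,\phi_1.$$
Thus $X_t-\rho(X_{t-1})$ is given by (\ref{three}) with the $j$th term of $V_t$ deleted. It is a centred function of the vector $W_t$ of Step 2, so these innovations are three-wise independent. The frozen process belongs to $\mathcal M$, with $\rho\ne0$.

\medskip
\noindent\textit{Step 4. Choice of the parameters.}
Put $n_0=j_0=1$. At stage $k\ge1$, choose $j_k\in J$, $j_k>j_{k-1}$, such that
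\begin{equation}
(n_{k-1}+1)\,a_{j_k}\le2^{-k}.\label{smalla}
\end{equation}
Let $P_k^\pm$ be the laws of the two frozen processes in which $S^{j_k}\equiv\pm1$, the parameters $\tau_{j_1},\dots,\tau_{j_{k-1}}$ are those already chosen, and all remaining $\tau_j$ equal one. By hypothesis, there is $n_k>n_{k-1}$ with $P_k^\pm(T_{n_k}=0)\le2^{-k}$. Set $\tau_{j_k}=2^{-k}/n_k$.

Let $X$ be the process (\ref{three}) with all these $\tau_{j_k}$, and with $\tau_j=1$ for the other $j\in J$. It has $\rho=0$. The events
$$E_k^\pm=\{S^{j_k}_0=\dots=S^{j_k}_{n_k}=\pm1\},\qquad E_k=E_k^+\cup E_k^-,$$
satisfy $P(E_k)\ge\frac12(1-\tau_{j_k})^{n_k}\ge\frac12(1-2^{-k})$.

We compare the law of $(X_0,\dots,X_{n_k})$ given $E_k^\pm$ with its law under $P_k^\pm$. The two samples can be built from the same signs, except for the processes $S^{j_l}$, $l>k$. Given all the signs, in each sample $V_0,\dots,V_{n_k}$ are independent and uniform on intervals of length $2w\ge2$. Corresponding centres differ by at most $2\sum_{l>k}a_{j_l}$. By (\ref{smalla}), the total variation distance between the two laws is at most
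$$(n_k+1)\sum_{l>k}a_{j_l}\le\sum_{l>k}2^{-l}=2^{-k}.$$
Therefore $P(E_k\cap\{T_{n_k}=0\})\le2^{1-k}$, which gives the first part of (\ref{fail}). The events $E_k$ are independent. By the two Borel--Cantelli lemmas, a.s.\ infinitely many of them occur, and only finitely many occur together with $T_{n_k}=0$. This gives the second part.

Finally, if $\widehat s_n$ were a weakly consistent estimator of $\rho_1=\nL{\rho}$ on $\mathcal M$, then $T_n=\mathbf 1_{\{\widehat s_n>1/4\}}$ would contradict (\ref{fail}). An estimator of $\rho$ that is consistent in any of the three norms would provide such an $\widehat s_n$.

\subsection*{Proof of Lemma \ref{lem2}}

\noindent\textit{Step 1. An autoregression with random restarts.}
Put $q=(1+r)/2$ and $K_1=K/(1-r/q)$. Let $Z$ be a centred stationary process with $\nH{Z_t}\le z$. Let $\theta_t$ be i.i.d.\ Bernoulli variables with mean $q$, independent of $Z$. Define
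\begin{equation}
Y_t=Z_t+\sum_{l\ge1}\theta_t\cdots\theta_{t-l+1}\,q^{-l}A^l(Z_{t-l})=q^{-1}\theta_tA(Y_{t-1})+Z_t.\label{restart}
\end{equation}
Then $Y$ is centred, $\nH{Y_t}\le K_1z$, and
$$e_t=Y_t-A(Y_{t-1})=Z_t+R_t,\qquad R_t=(q^{-1}\theta_t-1)A(Y_{t-1}).$$
The variable $R_t$ has mean zero given the whole process $Z$ and $\{\theta_s,\ s<t\}$. So it is uncorrelated with every $Z_s$, and with $R_s$ for $s<t$. Hence
\begin{equation}
\E[e_0\otimes e_l]=\E[Z_0\otimes Z_l],\quad l\ge1.\label{same}
\end{equation}

\noindent\textit{Step 2. Choice of $Z$.}
If $G=0$, take $Y=0$. Otherwise, let $G=\sum_js_j\,x_j\otimes y_j$ be its singular value decomposition. Let $(u_t,v_t)$ be i.i.d.\ pairs taking each of the values $\pm(x_j,y_j)$ with probability $s_j/(2g^3)$. Then $u_t$ and $v_t$ are centred unit vectors, and $\E[u_t\otimes v_t]=G/g^3$.

Let $\chi$ be a $\tau$-chain whose law is Bernoulli with mean $g$, where
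$$\tau=\tfrac12\big(n+h+q/(1-q)\big)^{-1}.$$
Take $\chi$, $(u,v)$ and $\theta$ independent, and put
$$Z_t=a\,\chi_t\,(u_t+v_{t-h}),\qquad a=\big(g^3/\E[\chi_0\chi_h]\big)^{1/2}.$$
For $l\ge1$, $\E[Z_0\otimes Z_l]=a^2\,\E[\chi_0\chi_l]\,\E[u_0\otimes v_{l-h}]$. This equals $G$ if $l=h$, and zero otherwise. By (\ref{same}), the process (\ref{restart}) has the required residual autocovariances. Since $\E[\chi_0\chi_h]\ge g(1-\tau)^h\ge g/2$, we have $\nH{Z_t}\le2a\le3g$. Thus $L=3K_1$ works.

\medskip
\noindent\textit{Step 3. The probability bounds.}
Let $N=\min\{l\ge0:\theta_{-l}=0\}$, which is independent of $\chi$ and has mean $q/(1-q)$. For $t\ge0$, only the $Z_s$ with $-N\le s\le t$ contribute to $Y_t$. So $Y_0=\dots=Y_n=0$ on the event
$$O=\{\chi_s=0\ \mbox{for}\ -N\le s\le n+h\}.$$
Outside $O$, either $\chi_{-N}=1$, or $\chi$ is refreshed to the value one at one of the next $N+n+h$ times. Hence $P(O^c)\le g+\tau g(\E N+n+h)\le2g$.

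Now resample the i.i.d.\ variables generating $\chi$, $(u,v)$ and $\theta$ at times $t\le0$, and use primes for the resulting objects. On $O\cap O'$ we have $\chi_0=\chi'_0$, so $\chi_t=\chi'_t$ for all $t\ge0$. On this event $Z_t=Z'_t=0$ for $0\le t\le h$, and $Z_t=Z'_t$ for $t>h$. Also $Y_0=Y'_0=0$. The recursion (\ref{restart}) then gives $Y_t=Y'_t$ for all $t\ge0$, so $\gamma_Y(1)\le4g$.

Whether or not $O\cap O'$ occurs, $Z_t=Z'_t$ as soon as $t>h$ and $\chi$ has been refreshed in $[1,t]$. From the next zero of $\theta$ onwards, $Y_t=Y'_t$. This time is a.s.\ finite, so $Y$ is forgetful.

\subsection*{Proof of Lemma \ref{lem3}}

Put $e_t=X_t-A(X_{t-1})=\varepsilon_t+(\rho-A)(X_{t-1})$. Then $\nH{e_0}\le2K$, and $e_0$ is uncorrelated with $\varepsilon_t$ for $t\ge1$. For $h\ge1$, therefore,
$$G_h:=\E[e_0\otimes e_h]=\E[e_0\otimes(\rho-A)(X_{h-1})]=\E[e_0\otimes(\rho-A)\rho^{h-1}(X_0)].$$
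If $\E\nH{(A-\rho)(X_0)}\le\delta$, the last two expressions give
$$\sum_{h\ge1}\|G_h\|_1^{1/3}\le\sum_{h\ge1}\min\big(2K\delta,\ 4K^3r^{h-1}\big)^{1/3}.$$
The right-hand side tends to zero with $\delta$. Choose $\delta=\delta(\eta)$ so that it is at most $\min(1,\eta/(L+4))$.

For each $h\ge1$, apply Lemma \ref{lem2} with $G=-G_h$. Take the resulting processes $Y^{(h)}$ independent of each other and of $X$, and let $Y=\sum_hY^{(h)}$. The series converges uniformly, the three bounds follow by summation, and $Y$ is forgetful by (\ref{sumgamma}).

Autocovariances of independent centred processes add. Hence the residuals $(X_t+Y_t)-A(X_{t-1}+Y_{t-1})$ have autocovariance $G_h-G_h=0$ at every lag $h\ge1$, and form a white noise. Finally, $C_{X+Y}=C_X+C_Y$ is injective.

\subsection*{Proof of Theorem \ref{th3}}

\noindent\textbf{(i)}$\Rightarrow$\textbf{(ii)}.
We use the method of quasi-solutions \cite{Ivanov62}. Let $\{B_i,\ i\ge1\}$ be strongly dense in $\RR$, and let $\check\rho_n$ be the first $B_i$ such that
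\begin{equation}
\nS{\Dn-B_i\Cn}\le\inf_l\nS{\Dn-B_l\Cn}+1/n.\label{quasi}
\end{equation}
The selected index is a Borel function of the sample, and hence so is $\Phi(\check\rho_n)$. Since $\Cn$ has finite rank, $B\mapsto\nS{\Dn-B\Cn}$ is strongly continuous. The infimum in (\ref{quasi}) is thus at most $\nS{\Delta_n}$, and
$$\nS{(\check\rho_n-\rho)C_X}\le2\nS{\Delta_n}+1/n+2K\nS{\Cn-C_X}.$$
This tends to zero a.s., by the ergodic theorem in $\mathcal S(H)$. The range of $C_X$ is dense and $\nL{\check\rho_n}\le K$, so $\check\rho_n\to\rho$ strongly, a.s. Therefore $\Phi(\check\rho_n)\to\Phi(\rho)$ a.s.

\medskip
\noindent\textbf{(ii)}$\Rightarrow$\textbf{(iii)} is immediate.

\medskip
\noindent\textbf{(iii)}$\Rightarrow$\textbf{(i)}.
Let $\widehat\Phi_n$ be weakly consistent on $\mathcal E_0(\RR)$, and suppose that \textbf{(i)} fails. Then there are $c>0$ and $A_m,\rho\in\RR$ such that $A_m\to\rho$ strongly and $d(\Phi(A_m),\Phi(\rho))\ge2c$ for all $m$.

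Let $X^{(0)}$ be the process (\ref{restart}) with $A=\rho$, where $Z$ is i.i.d., centred, bounded by $1/(2K_1)$, and has injective covariance operator $C_Z$. It is forgetful and bounded by $1/2$. By (\ref{same}), it is an ARH(1) process with operator $\rho$. Its autocovariance operator dominates $C_Z$, and so is injective.

Put $n_0=1$ and $\eta_k=2^{-k-2}$. At stage $k\ge1$ we add two independent forgetful processes, each bounded by $\eta_k$. Since $2\sum_{k\ge1}\eta_k=1/2$, all partial sums are forgetful and bounded by one. Suppose that $n_{k-1}$ and $X^{(k-1)}$, with operator $\rho$, have been constructed. Set
$$\delta_k=\delta(\eta_k),\qquad\eta'_k=\min\big(\eta_k,\ \delta_k/(4K)\big).$$
By dominated convergence, we can choose $m_k$ such that
$$\E\nH{(A_{m_k}-\rho)(X_0^{(k-1)})}\le\min\big(\delta(\eta'_k),\ \delta_k/2\big).$$
Lemma \ref{lem3}, with $\eta'_k$ and $n_{k-1}$, gives $Y^{(k)}$ such that $\overline X^{(k)}=X^{(k-1)}+Y^{(k)}$ has operator $A_{m_k}$. This process belongs to $\mathcal E_0(\RR)$. So there is $n_k>n_{k-1}$ with
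\begin{equation}
P\Big(d\big(\widehat\Phi_{n_k}(\overline X^{(k)}),\Phi(A_{m_k})\big)\ge c\Big)\le\eta_k.\label{fooled}
\end{equation}
Moreover,
$$\E\nH{(A_{m_k}-\rho)(\overline X_0^{(k)})}\le\delta_k/2+2K\eta'_k\le\delta_k.$$
We may thus apply Lemma \ref{lem3} to $\overline X^{(k)}$, with $\eta_k$ and $n_k$. It gives $\overline Y^{(k)}$ such that $X^{(k)}=\overline X^{(k)}+\overline Y^{(k)}$ has operator $\rho$ again. This completes stage $k$.

The processes $X^{(k)}$ converge uniformly to a process $X$ bounded by one, which is forgetful by (\ref{sumgamma}). The white noise property of $X^{(k)}_t-\rho(X^{(k)}_{t-1})$ passes to the limit, and $C_X\ge C_{X^{(0)}}$. Thus $X\in\mathcal E_0(\RR)$, with operator $\rho$. The difference
$$X-\overline X^{(k)}=\overline Y^{(k)}+\sum_{l>k}\big(Y^{(l)}+\overline Y^{(l)}\big)$$
vanishes at times $0,\dots,n_k$, except on an event of probability at most $\eta_k+2\sum_{l>k}\eta_l=3\eta_k$. From (\ref{fooled}) and the triangle inequality,
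$$P\Big(d\big(\widehat\Phi_{n_k}(X),\Phi(\rho)\big)>c\Big)\ge1-4\eta_k\to1.$$
This contradicts weak consistency.

\subsection*{Proof of Corollary \ref{cor1}}

We check strong continuity and apply Theorem \ref{th3}. Let $\{f_i\}$ be an orthonormal basis of $H$.

\noindent\textbf{(i)} The operators $A_m=(2j)^{-1}\sum_{i=1}^jf_{m+i}\otimes f_i$ have trace norm $1/2$ and tend to zero strongly. Their first $j$ singular values all equal $1/(2j)$.

\noindent\textbf{(ii)} If nuclear operators satisfy $A_m\to A$ in the weak operator topology and $\|A_m\|_1\to\|A\|_1$, then $\|A_m-A\|_1\to0$ (Arazy \cite{Arazy81}; see also Simon \cite{Simon81}). Hence strong continuity of $A\mapsto\|A\|_1$ on $\RR$ implies that of the inclusion of $\RR$ into the trace class. The converse is clear.

\noindent\textbf{(iii)} Let rank-one operators $A_m$ converge strongly to $A=s\,\psi\otimes\widetilde\psi$, where $s>0$ and $\psi,\widetilde\psi$ are unit vectors. Then $A_m(\psi)\to s\widetilde\psi\ne0$. For large $m$, the left singular vector of $A_m$ is $\pm A_m(\psi)/\nH{A_m(\psi)}$, which converges to $\widetilde\psi$ up to sign. On the other hand, $\frac14(f_1+f_m)\otimes f_1\to\frac14f_1\otimes f_1$ strongly, while the right singular vectors $(f_1+f_m)/\sqrt2$ stay away from $\pm f_1$.

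\subsection*{Proof of Proposition \ref{prop1}}

\noindent\textbf{(i)} Take $\check\rho_n$ from (\ref{quasi}), and let $\Pi_m$ be the projection onto the span of $\phi_1,\dots,\phi_m$. Then
$$\nH{(\check\rho_n-\rho)(X_n)}\le\nL{(\check\rho_n-\rho)\Pi_m}\nH{X_n}+2K\nH{(I-\Pi_m)(X_n)}.$$
For fixed $m$, the first term tends to zero in probability. The law of the second term does not depend on $n$, and it tends to zero as $m\to\infty$.

\medskip
\noindent\textbf{(ii)} Suppose that $p_n$ is such a sequence. Let $V_t$ and $\xi_{t,j}$, for $t\in\Z$ and $j\ge2$, be independent signs. Let $J_1,J_2,\dots$ be disjoint finite subsets of $\{2,3,\dots\}$, and let $(i^k_t,S^k_t)$ be a $\tau_k$-chain with the uniform law on $J_k\times\{-1,1\}$. The chains are independent of each other and of the signs. For $0\le k\le\infty$, put
$$X^{(k)}_t=\sqrt{C_1}\,V_t\,\phi_1+\sum_{j\ge2}\sqrt{C_j}\,\xi^{(k)}_{t,j}\,\phi_j,$$
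where $\xi^{(k)}_{t,j}=S^l_tV_{t+1}$ if $j=i^l_t$ for some $l\le k$, and $\xi^{(k)}_{t,j}=\xi_{t,j}$ otherwise.

Given the chains, the vectors $(\xi^{(k)}_{t,j})_{j\ge2}$ are centred and independent over $t$. The only nonzero conditional correlations between distinct variables among the $V_t$ and $\xi^{(k)}_{t,j}$ equal $S^l_t$, or $S^l_tS^{l'}_t$ with $l\ne l'$. They average to zero, since the sign process of each chain can be reversed without changing the joint law of the chains. Thus $X^{(k)}$ is a bounded white noise with covariance operator $C$, and has $\rho=0$.

For finite $k\ge1$, freeze the $k$th chain of $X^{(k)}$ at a value $(j,s)$. The autocovariance operator is still $C$, since each product $S^l_tS^{l'}_t$ contains an unfrozen sign. The operator $\rho=s(C_1/C_j)^{1/2}\phi_j\otimes\phi_1$ satisfies $\rho^2=0$, and maps the observation at time $t$ to $\sqrt{C_1}\,V_{t+1}\phi_1$. The residuals $\sum_{j'\ge2}\sqrt{C_{j'}}\,\xi^{(k)}_{t,j'}\phi_{j'}$ form a white noise. So the frozen process belongs to the class, and its linear predictor has norm $\sqrt{C_1}$.

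Put $n_0=1$. At stage $k$, take $J_k$ with $|J_k|=2^{n_{k-1}+2k}$. Choose $n_k>n_{k-1}$ so that the event
$$\Omega_k=\{\nH{p_{n_k}}\le\sqrt{C_1}/2\}$$
has probability at most $2^{-k}$ under each of the $2|J_k|$ frozen processes. Set $\tau_k=2^{-k}/n_k$. The $k$th chain is refreshed in $[1,n_k]$ with probability at most $2^{-k}$. Hence $\Omega_k$ has probability at most $2^{1-k}$ under $X^{(k)}$.

We compare $X^{(k-1)}$ and $X^{(k)}$ at times $0,\dots,n$, where $n=n_{k-1}$, by the usual second moment bound for mixtures (see \cite{IS03}). They differ only in the coordinates $j\in J_k$. Condition on $V$, on the earlier chains, and on the signs outside $J_k$, and write $v=(V_1,\dots,V_{n+1})$. Under $X^{(k-1)}$, the columns of signs $x_j\in\{-1,1\}^{n+1}$, $j\in J_k$, are independent and uniform. Under $X^{(k)}$, given that the $k$th chain is not refreshed in $[1,n]$, their density with respect to that uniform law is
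$$\frac{2^n}{|J_k|}\sum_{j\in J_k}\mathbf 1_{\{x_j\in\{v,-v\}\}}.$$
This density has mean one and variance at most $2^n/|J_k|=4^{-k}$. The total variation distance between the laws of the two samples is therefore at most $2^{-k}+n\tau_k\le2^{1-k}$.

Summing over the stages after $k$, the laws of $X^{(k)}$ and $X^{(l)}$, $l>k$, at times $0,\dots,n_k$, are within $2^{1-k}$ in total variation. The bound extends to $l=\infty$, because $X^{(l)}\to X^{(\infty)}$ uniformly and total variation is lower semicontinuous under weak convergence. Thus $\Omega_k$ has probability at most $2^{2-k}$ under $X^{(\infty)}$. Since this process has $\rho=0$, that probability should tend to one, which is a contradiction.

\end{document}
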